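# Near-optimal TSP tours of uniform random points in the plane in time $2^{\delta\sqrt n}$, for every $\delta>0$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be independent uniform points in the unit square. Known algorithms find a shortest traveling salesman tour through them in time $2^{O(\sqrt n)}$, and a $(1+\varepsilon)$-approximate tour in time $2^{O(1/\varepsilon)}n$. Starting from the trade-off between tour quality and computation in the strip method of Yu and Carlsson, we give a faster randomized algorithm for these random inputs. There is an absolute constant $C$ such that, for every $\delta>0$ and all large $n$, it takes expected time $O(2^{\delta\sqrt n})$ and returns a tour whose expected length exceeds the optimum by at most $C$. For all small $\varepsilon$ and $n\ge C/\varepsilon^2$, it achieves ratio $1+\varepsilon$ in expectation in expected time $O(2^{\delta/\varepsilon}n)$. The thresholds on $n$ and $\varepsilon$ depend on $\delta$ and are not effective.

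## 1 Introduction

Draw $X_1,\dots,X_n$ independently and uniformly from $[0,1]^2$, and write $TSP(X_1,\dots,X_n)$ for the length of a shortest closed tour through them. Beardwood, Halton and Hammersley [4] found its first-order behavior.

**Theorem 1.** There is a constant $\beta_2>0$ such that $TSP(X_1,\dots,X_n)/\sqrt n\to\beta_2$ almost surely and in mean.

Simulations place $\beta_2$ near $0.712$, and Dong and Cao [8] recently proved $0.6421\le\beta_2\le0.8810$. The upper bounds in [4, 8, 11, 22, 23] come from tours built in strips. Yu and Carlsson [23] reorder blocks of $k$ consecutive points in each strip. They observe that larger $k$ gives shorter tours at a rapidly growing cost, and they ask what happens as $k\to\infty$. Behind this lies a general question: how much computation does a given accuracy require on random points?

The known answer is exponential in the reciprocal of the accuracy. Rescale the points to unit density and solve square cells of side $L$ separately, following Karp [14]. Each cell then loses an amount of exact order $L$ at its boundary (Rhee [21]), so the relative error is of order $1/L$. The exact algorithm of de Berg et al. [6] solves a cell in time $2^{O(L)}$. Accuracy $\varepsilon$ thus costs $2^{O(1/\varepsilon)}n$, the same as the best bound for arbitrary planar inputs [15, 19].

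We show that on uniform points the constant in this exponent can be made arbitrarily small. We use the real RAM model, with square roots, floors and random reals.

**Theorem 2.** There are an absolute constant $C$ and randomized algorithms with the following properties. Let $\delta\in(0,1)$ be given, and let the input consist of $n$ independent uniform points in $[0,1]^2$.

(a) For all $n\ge n_0(\delta)$, in expected time $O(2^{\delta\sqrt n})$ one obtains a tour of expected length at most
$$\mathbb E\,TSP(X_1,\dots,X_n)+C.$$

(b) Given $\varepsilon\le\varepsilon_0(\delta)$ and $n\ge C/\varepsilon^2$, in expected time $O(2^{\delta/\varepsilon}n)$ one obtains a tour of expected length at most
$$(1+\varepsilon)\,\mathbb E\,TSP(X_1,\dots,X_n).$$

The point of (a) is that $C$ does not depend on $\delta$. In the same time, the methods above guarantee only an additive error of order $1/\delta$. Our proof gives no bound on $n_0(\delta)$ or $\varepsilon_0(\delta)$. It does not produce an exactly optimal tour or new numerical bounds on $\beta_2$.

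The algorithm uses thin triangular strips and records how an optimal tour crosses each cut. We prove that the record on one side of a triangle is nearly determined by the records on the other two, and can be computed cheaply when the triangle is thin. Records also have the same entropy per unit length in every direction. Hence the information needed to pass from the base of a flat triangle to its upper sides is at most proportional to the slack in the triangle inequality. For base $KL$ and height $L$ this slack is $O(L/K)$. Bayes' rule turns this count into a sampling algorithm.

## 2 Approach for the algorithm

### 2.1 Prior work and preliminaries

The approximation schemes of Arora [3] and Mitchell [18] were accelerated by Kisfaludi-Bak, Nederlof and Węgrzycki [15] and by Mömke and Zhou [19]. The exponents in [6, 15] were shown to be optimal in the worst case under the Exponential Time Hypothesis and its gap version. Recent preprints [24, 25] build on a reported refutation of that hypothesis to solve the general TSP in time $2^{o(n)}$. We do not use them, and we make no hardness claim.

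On uniform points, Hoos and Stützle [12] observed running times exponential in $\sqrt n$ for the exact solver Concorde. Frieze and Pegden [10] proved lower bounds for a class of branch-and-bound algorithms. We know of no earlier algorithm with the guarantees of Theorem 2.

Several ingredients adapt known ideas:

- passage to an infinite optimal configuration [1, 2];
- entropy along a line, from Milnor's work on cellular automata [17];
- isolation by random perturbation [5, 20];
- edge elimination [13] and dynamic programming over non-crossing pairings [9];
- relative entropy as the logarithm of a sample size [7];
- enumeration of finite parameter lists [16].

We use one algorithmic result as a black box. By [15, Theorem 1.1] and the derandomization noted after it, a $(1+\varepsilon)$-approximate tour of any $M$ planar points can be found in time $2^{O(1/\varepsilon)}M^{O(1)}$.

Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^2$, and let $TSP(D)$ be the optimal tour length of $\Pi\cap D$. The letter $C$ denotes absolute constants, while $O(\cdot)$ and $o(\cdot)$ may depend on parameters already fixed. We ignore the null events on which points are not in general position. Tiling a large square by copies of a rectangle $R$ and joining their tours gives
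$$\mathbb E\,TSP(R)\ge\beta_2\operatorname{area}(R)-C\operatorname{per}(R),\tag{1}$$
where $\operatorname{per}$ is the perimeter. We will often use
$$\sum_{j\le J}\binom Mj a^j\le\rho^{-J}e^{a\rho M}\qquad(0<\rho\le1).\tag{2}$$

Write $H$ for entropy, $\mathcal I$ for mutual information and $\mathrm{KL}$ for relative entropy, all with natural logarithms. Gibbs' inequality says that $\mathbb E[-\log p(Y)]\ge H(Y\mid\mathcal G)$ for every probability vector $p$ determined by $\mathcal G$. We also need the standard bounds
$$\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f,\qquad \mu(A)\log\frac1{\nu(A)}\le\mathrm{KL}(\mu\|\nu)+\log2.\tag{3}$$

### 2.2 An infinite tour and its crossing words

Independently of $\Pi$, choose a unit square grid with uniformly random position and orientation. Let $\omega$ be the pair formed by $\Pi$ and the grid. A *cell of order $k$* is a dyadic subsquare of a grid square, of side $2^{-k}$. The next two lemmas are proved in the Appendix.

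**Lemma 1.** There is a graph $G$ on $\Pi$, defined from $\omega$ equivariantly under translations and rotations, with the following properties. Write $X(A)$ for the number of its edges that meet a set $A$.

(a) Moving points within their cells of a fixed order $k_0$ does not change $G$. Whether $pq\in G$ is decided by a simple test on the grid and the points within distance $10$ of $pq$.

(b) An optimal tour of the points in a square made of grid squares uses only edges of $G$.

(c) $X(A)$ has finite moments for bounded $A$. For fixed $c>0$, with probability $1-o(1)$ as $L\to\infty$, two statements hold in the disc of radius $L/c$ about the origin. Every edge meeting the disc has length at most $\log^2L$, and every segment $I$ in it with $|I|\ge cL$ has $X(I)\le C|I|$.

**Lemma 2.** There is a random subgraph $\sigma\subset G$ such that the law of $(\omega,\sigma)$ is invariant under translations and rotations. In $\sigma$ every point has degree two, no edges cross, and there is no cycle. For every polygon $D$, the length of $\sigma$ in $D$ satisfies
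$$\mathbb E|\sigma\cap D|\le\beta_2\operatorname{area}(D).$$

We fix such a $\sigma$. It is used only in the analysis, and it need not be unique or determined by $\omega$.

**Definition 1.** Let $I$ be a segment of an oriented line. From each point where $\sigma$ crosses $I$, follow $\sigma$ into each of the two half-planes until it first returns to the line. Label this arc "(" if it returns further forward, ")" if it returns further back, and "$\infty$" if it never returns. The *word* $w_I$ is the set of edges of $\sigma$ crossing $I$, each with its two labels.

Each edge of $G$ crossing $I$ has ten possible states, so there are $10^{X(I)}$ possible words on $I$. By invariance, the expected number of arcs from $I$ that are finite with diameter greater than $r$ has the form $\kappa(r)|I|$. Dominated convergence gives $\kappa(r)\to0$ as $r\to\infty$.

**Lemma 3.** There is $s<\infty$ such that $H(w_I\mid\omega)\ge s|I|$ for every segment $I$. For each $\eta>0$, a finite table defines positive probability distributions $q_I$ on the words on $I$ with
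$$\mathbb E[-\log q_I(w_I)]\le(s+\eta)|I|+O(1).$$
Each $q_I$ depends only on the grid, the points within a fixed distance of $I$, and the edges of $G$ crossing $I$. It can be evaluated and sampled in polynomial time.

**Proof.** By invariance, $\varphi(b)=H(w_I\mid\omega)$ depends only on $b=|I|$. It is increasing, subadditive and at most $Cb$. Put $s=\inf\varphi(b)/b=\lim\varphi(b)/b$, and choose an integer $b$ with $\varphi(b)\le(s+\eta/2)b$.

For $|I|=b$, read $w_I$ as a string of length $X(I)$ over ten letters. It has finite entropy because $\mathbb EX(I)<\infty$. Let $c_j$ record the grid and the points within distance $j$ of $I$, in coordinates attached to $I$, rounded to precision $2^{-j}$ and with counts truncated at $j$. These variables are finite-valued, and we may take them to be successive refinements that generate $\omega$. Martingale convergence gives $H(w_I\mid c_j,X(I))\to\varphi(b)$.

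Fix large $j$ and $x_0$. For $X(I)\le x_0$, tabulate a positive rational approximation to the law of the string given $(c_j,X(I))$. For $X(I)>x_0$, use the uniform law. The expected logarithmic loss can be made at most $(s+\eta)b$. On a longer segment, use this table independently on consecutive blocks of length $b$, and the uniform law on the remainder. ∎

### 2.3 Linkages and types

Let $D$ be a convex polygon. At most one of its sides is declared *open*, and the others are *closed*.

**Definition 2.** A *linkage* in $D$ is a set $S$ of edges of $G$ meeting $D$ such that every point of $\Pi\cap D$ has degree two, no two edges cross in $D$, and no cycle lies in $D$. Thus $S\cap D$ is a union of disjoint paths with ends on $\partial D$. The ends on closed sides are its *terminals*. The *type* of $S$ is its set of terminals, together with the record of which pairs are joined. The remaining terminals are joined to the open side.

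The edges of $\sigma$ that meet $D$ form a linkage. Any linkage $S$ yields, for each convex polygon $D'\subset D$, a tour of $\Pi\cap D'$ of length at most
$$|S\cap D'|+2\operatorname{per}(D').\tag{4}$$
To obtain it, add $\partial D'$, double alternate boundary arcs between path ends, and shortcut an Euler circuit.

Mark a terminal "(" or ")" if it is joined to a terminal further forward or back on the same side, and "$\infty$" otherwise. Since paths do not cross, a type is determined by its marked terminals and the numbers of paths between each pair of sides.

For $\sigma$, the mark of a terminal agrees with the label of its inward arc unless that arc is finite and reaches another side of $D$. In that case the mark is $\infty$, and we call the terminal *exceptional*. For any $r$, an exceptional terminal either has a finite arc of diameter greater than $r$ or lies within distance $r$ of another side.

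**Lemma 4.** Fix a triangle, $m>0$ and $\eta>0$, and dilate the triangle by a factor $W$. Let $D$ be either

- this triangle, with no open side, or
- if its base angles are at most $\pi/2$, this triangle with a rectangle of height $m$ attached along its base, the far side of the rectangle being open.

From the words of $\sigma$ on those sides of the triangle that are closed sides of $D$, one can list at most $e^{\eta W}$ types in time $e^{\eta W}$. The list contains the type of $\sigma$ with probability $1-o(1)$.

**Proof.** There are $O(W)$ terminals with probability $1-o(1)$. For every $r$, the expected number of exceptional ones is $O(\kappa(r)W+r)$, so it is $o(W)$. Try all exceptional sets of size at most $\eta'W$, all marked terminals on the sides of length $m$, and all values of the path counts. By (2), there are at most $e^{\eta W/2}$ choices when $\eta'$ is small enough. ∎

**Lemma 5.** Fix $0<c\le1$. Let $D$ be a convex polygon with at most five sides, within distance $O(W)$ of the origin and contained in a $W\times h$ rectangle, where $h=cW+O(1)$. With probability $1-o(1)$, the following problem can be solved in time $\exp(C\sqrt{hW})$ for all inputs. Given a type, edge weights, and sets of forced and forbidden edges, find a linkage of that type of least weight, or report that none exists.

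The proof is a sweep-line dynamic program, given in the Appendix.

## 3 Derivation of the prediction step

### 3.1 The gain from opening one side

Call a linkage in $D$ *admissible* if it has the type of $\sigma$. Its *gain* is $|\sigma\cap D|-|S\cap D|$. Let $\Gamma(D)\ge0$ be the largest gain.

Fix $r\ge1$ and the band $\mathcal B=\mathbb R\times[-r,r]$. The *pattern* of a linkage is the set of its edges that meet $\mathcal B\cap D$. Let $g_D(\pi)$ be the largest gain of an admissible linkage with pattern $\pi$. For $\lambda>0$ put
$$\Phi(D)=\log\sum_\pi e^{\lambda g_D(\pi)},$$
where the sum runs over the patterns of admissible linkages.

**Lemma 6.** Let $D_1,\dots,D_j\subset D$ be convex polygons with disjoint interiors, whose open sides, if any, lie in the open side of $D$. Replacing $\sigma$ in each $D_i$ by an admissible linkage $S_i$ gives an admissible linkage in $D$, and the gains add. Consequently
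$$\Gamma(D)\ge\sum_i\Gamma(D_i),\qquad\Phi(D)\ge\sum_i\Phi(D_i).$$

**Proof.** An edge meeting a closed side of $D_i$ belongs to $S_i$ exactly when it belongs to $\sigma$. Any other edge meeting $D_i$ can leave it only through the open side, and then it has left $D$ for good. So the drawing in $D$ changes only inside the $D_i$, and the edges of the new set that meet $D_i$ are exactly those of $S_i$. Degrees are preserved and no crossing appears.

Each $S_i$ joins its terminals as $\sigma$ does. Hence a path followed from a closed side of $D$ or of some $D_i$ reaches the same terminal of $D$ as before, or reaches the open side as before. No cycle appears and the type is unchanged. Finally, the pattern of each $S_i$ can be read from the pattern in $D$, which gives the inequality for $\Phi$. ∎

Let $R$ be a $W\times h$ rectangle whose top, of length $W$, is open. By (1), (4) and Lemma 2, $\mathbb E\Gamma(R)\le C(W+h)$. Place $j$ copies of $R$ side by side, apply Lemma 6, and let $j\to\infty$. This gives $\mathbb E\Gamma(R)\le CW$ for every $h$. Therefore
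$$\gamma=\sup_{W,h}\frac{\mathbb E\Gamma(R)}W<\infty.\tag{5}$$
Some fixed rectangle nearly attains this supremum. So in a large rectangle, almost all of the gain is available in a layer of bounded depth under the open side.

### 3.2 Counting near-optimal patterns

**Lemma 7.** For every $\eta>0$ and $r\ge1$ there are $\lambda$ and $m_*$ such that
$$\mathbb E\Phi(R)\le(\lambda\gamma+\eta)W$$
for every rectangle $R=[0,W]\times[-h,m]$ with open top and $h,m\ge m_*$.

**Proof.** Put $R_n=[0,n]\times[-h,m]$. By Lemma 6 it is enough to bound $\limsup_n\mathbb E\Phi(R_n)/n$.

For $\xi>0$, let $\mathcal N$ count the patterns with $g_{R_n}(\pi)\ge\Gamma(R_n)-\xi n$. There are at most $2^X$ patterns in all, where $X=X(\mathcal B\cap R_n)$. Hence
$$\Phi(R_n)\le\lambda\Gamma(R_n)+\log\mathcal N+\log2+(X-\lambda\xi n)^+.$$
The last term has mean at most $\mathbb EX^2/(\lambda\xi n)\le Cr^2n/(\lambda\xi)$. Once $\xi$ is fixed, a large $\lambda$ makes this at most $\eta n/2$. It remains to find $\xi$ and $m_*$ such that
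$$\mathbb E\log\mathcal N\le\eta n/2+o(n)\qquad\text{for all }h,m\ge m_*.\tag{6}$$

*Step 1: points that can be moved.* A *star* at $z\in\Pi$ is a pair of edges of $G$ at $z$. Its *slope* is the derivative of its length as $z$ moves parallel to the first axis of the grid. Almost surely, different stars at $z$ have different slopes.

For $k\ge k_0$, call $z$ *stable* if it is alone in its cell of order $k$, has at most $k$ stars, and the following hold however the points of $\Pi$ are moved within their cells of order $k$:

- the edges at $z$ have length at most $k$;
- each of them crosses the same edges of $G$ as before;
- the slopes at $z$ keep their order and stay at least $1/k$ apart.

Stability depends only on the grid and the numbers of points in the cells. By Lemma 1 and general position, each point is stable for all large $k$.

Let $Z$ be the set of stable points whose cells lie in $[2k,n-2k]\times[-r-2k,r+2k]$. Then $\mathbb E|Z|\le(2r+4k)n$. We require $m_*\ge r+4k$, so that all edges at $Z$ lie in the interior of $R_n$.

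Let $Y$ count the edges of $G$ that meet $\mathcal B\cap R_n$ and have no endpoint in $Z$. Such an edge has no stable endpoint, or lies within distance $O(k)$ of a vertical side. By dominated convergence we can fix $k$ so that $\mathbb EY\le\eta n/8+O(1)$.

*Step 2: a fixed type.* Let $\mathcal G$ record the grid, the cell counts, the points outside $Z$, and the second grid coordinates of the points in $Z$. Given $\mathcal G$, the remaining coordinates form a uniform point $x$ in a cube of side $2^{-k}$ in $\mathbb R^Z$. By stability, the linkages in $R_n$ and their types do not depend on $x$. Only their lengths do.

A linkage assigns a star to each point of $Z$. For a type $\tau$, let $\mathcal L_\tau(x)$ be the set of assignments made by linkages of type $\tau$ that are within $\xi n$ of the shortest one. If $\tau_\sigma$ is the type of $\sigma$, then
$$\mathcal N\le2^Y|\mathcal L_{\tau_\sigma}(x)|.\tag{7}$$

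For an assignment $a$, let $d(a)\in\{1,\dots,k\}^Z$ list the ranks of its stars in increasing order of slope. Fix $\nu>0$. Suppose that $a\in\mathcal L_\tau(x)$ and $a'\in\mathcal L_\tau(x')$ satisfy
$$x-\nu d(a)=x'-\nu d(a').$$
Take linkages $S,S'$ witnessing these two memberships, and regard $f=|S\cap R_n|-|S'\cap R_n|$ as a function on the cube. Then $f(x)-f(x')\le2\xi n$.

The derivative $\partial_zf$ is the slope of $a_z$ minus the slope of $a'_z$. So $(x_z-x'_z)\partial_zf$ vanishes if $a_z=a'_z$, and is at least $\nu/k$ otherwise. Integrating from $x'$ to $x$ shows that $a$ and $a'$ differ at no more than $J=2k\xi n/\nu$ points.

By (2), for each $y$ at most $\rho^{-J}e^{k\rho|Z|}$ assignments satisfy $a\in\mathcal L_\tau(y+\nu d(a))$. The relevant $y$ lie in a cube of side $2^{-k}+k\nu$. Substituting $y=x-\nu d(a)$ for each $a$ separately, we get
$$\mathbb E\big[|\mathcal L_\tau(x)|\,\big|\,\mathcal G\big]\le M:=(1+k2^k\nu)^{|Z|}\rho^{-J}e^{k\rho|Z|}$$
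for every fixed $\tau$. Choose $\nu$ and $\rho$ small, and then $\xi$ small, so that $\mathbb E\log M\le\eta n/8$. These choices do not depend on $h$ or $m$.

*Step 3: the type of $\sigma$.* The type $\tau_\sigma$ may depend on $x$. Apply the first inequality in (3), conditionally on $\mathcal G$, to the joint law of $(\tau_\sigma,x)$ and the product of its marginals. If $w$ is the word on the bottom side, this gives
$$\mathbb E\log|\mathcal L_{\tau_\sigma}(x)|\le\mathbb E\log M+\mathcal I(\tau_\sigma;x\mid\mathcal G),$$
$$\mathcal I(\tau_\sigma;x\mid\mathcal G)\le\mathcal I(w;x\mid\mathcal G)+H(\tau_\sigma\mid w,\mathcal G).$$

Take the table of Lemma 3 with parameter $\eta/8$. For large $h$, its distribution on the bottom side is determined by $\mathcal G$. Since $(\mathcal G,x)$ determines $\omega$,
$$\mathcal I(w;x\mid\mathcal G)=H(w\mid\mathcal G)-H(w\mid\omega)\le\eta n/8+O(1).$$

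Given $w$, the type is determined by the set $E$ of exceptional bottom terminals, the marked terminals on the vertical sides, and the path counts. The last two have entropy $O(h+m+\log n)$. Also $\mathbb E|E|\le\kappa(h)n+O(h)$. Gibbs' inequality, with weights proportional to $\rho_1^{|E|}$, bounds the entropy of $E$ by
$$C\rho_1n+\log(1/\rho_1)\,\mathbb E|E|.$$
This is at most $\eta n/8+O(1)$ if $\rho_1$ is small and then $h$ is large. Adding the four contributions of size $\eta n/8$ in (7) proves (6). ∎

### 3.3 Predicting one side from the other two

**Lemma 8.** Fix $\eta\in(0,1)$ and the shape of a triangle whose base angles are at most $\pi/2$ and whose height $h$ is at most its base length $W$. Place it within distance $O(W)$ of the origin. There is a procedure, with finitely many rational parameters independent of $W$, that takes $\omega$ and words on the two other sides and lists at most $e^{\eta W}$ words on the base. It runs in time $\exp(\eta W+C\sqrt{hW})$. For large $W$, when given the words of $\sigma$, it lists the word of $\sigma$ with probability at least $1-\eta$.

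**Proof.** Choose coordinates in which the base is $[0,W]\times\{0\}$ and the third vertex lies below it. For a constant $m$ chosen later, let $D$ be the union of the triangle and $[0,W]\times[0,m]$. Let $R=[0,W]\times[-h,m]\supset D$. Both have open top.

A pattern in $D$ gives a word on the base: label the arcs that return without leaving $\mathcal B\cap D$, and give all other arcs the label $\infty$. For the pattern $\pi_\sigma$ of $\sigma$, the expected number of wrong labels is at most $\kappa(r)W+O(r)$. Choose $\eta_1$ so small that changing at most $\eta_1W$ out of $CW$ labels produces at most $e^{\eta W/4}$ words. Then fix $r$ so that more than $\eta_1W$ labels are wrong with probability at most $\eta/4$.

Apply Lemma 7 with $r$ and $\eta_2=\eta^2/200$ to obtain $\lambda$ and $m_*$. Take a rational $\xi\in(0,\eta_2/\lambda]$. By (5), some $W_0\times m_0$ rectangle has expected gain at least $(\gamma-\xi)W_0$. Fix $m>\max(m_*,m_0+r)$.

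Hang $\lfloor W/W_0\rfloor$ copies of this rectangle from the top of $D$, and optimize in each. They miss the band, so the pattern stays equal to $\pi_\sigma$. Lemmas 6 and 7 give
$$\mathbb Eg_D(\pi_\sigma)\ge(\gamma-\xi)W-O(1),\qquad\mathbb E\Gamma(D)\le\gamma W,\qquad\mathbb E\Phi(D)\le(\lambda\gamma+\eta_2)W.$$
Since $\Gamma(D)\ge g_D(\pi_\sigma)$, for large $W$ we have
$$\mathbb E[\Gamma(D)-g_D(\pi_\sigma)]\le2\xi W,\qquad\mathbb E[\Phi(D)-\lambda\Gamma(D)]\le3\eta_2W.$$
Both variables are nonnegative. By Markov's inequality, with probability at least $1-\eta/2$ the first is at most $\Delta=8\xi W/\eta$ and the second is at most $12\eta_2W/\eta$. On this event $\pi_\sigma$ is within $\Delta$ of the optimum, and the number of such patterns is at most
$$\exp\big(\lambda\Delta+\Phi(D)-\lambda\Gamma(D)\big)\le e^{\eta W/10}.$$

The procedure is now as follows.

1. List at most $e^{\eta W/4}$ types by Lemma 4.
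2. For each type, list the patterns of linkages within $\Delta$ of the shortest, stopping after $e^{\eta W/4}$ patterns. To do so, branch on the edges meeting $\mathcal B\cap D$ and use Lemma 5 to discard branches with no completion. Each pattern costs polynomially many calls.
3. Convert the patterns to words, and change at most $\eta_1W$ labels in every possible way.

Return the empty list if the stated time or size bound is exceeded. The failure probability is at most $3\eta/4+o(1)$. ∎

## 4 Computation of the tour

We first treat a Poisson process in the square $\Lambda=[-L/2,L/2]\times[0,L]$.

**Theorem 3.** There is a randomized algorithm that, given $\delta\in(0,1)$, $L$ and $\Pi\cap\Lambda$, returns a tour of these points in expected time $O(2^{\delta L})$. For $L\ge L_0(\delta)$, its expected length is at most $\beta_2L^2+CL$, with $C$ absolute.

### 4.1 Partition into thin triangles

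Fix integers $K,N\ge3$ and a small $\eta>0$, all independent of $L$. The square $\Lambda$ lies in the flat triangle $T$ with vertices
$$O=(-KL,0),\qquad P_0=(KL,0),\qquad P_N=(0,2L).$$
Divide $P_0P_N$ into equal parts by $P_1,\dots,P_{N-1}$. Put $I_i=OP_i$ and $J_i=P_{i-1}P_i$. The triangles $T_i=OP_{i-1}P_i$ partition $T$, and each has an obtuse angle at $P_i$. We have $KL\le|I_i|\le2KL$ and $|J_i|\le2KL/N$. Moreover,
$$|I_N|+\sum_i|J_i|-|I_0|=2L\big(\sqrt{K^2+4}-K\big)\le\frac{4L}K.\tag{8}$$

The algorithm draws a random grid, and extends the input by simulated Poisson points to the disc of radius $5KL$ about the origin. It constructs the edges of $G$ of length at most $\log^2L$ that meet the disc of radius $4KL$. By Lemma 1, with probability $1-o(1)$ this is all that the procedures below need to know about $\omega$. We may therefore analyze them as if they had access to $\omega$.

We apply Lemma 8 twice for each $i$.

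*Backward step.* Apply it to $T_i$ with base $I_{i-1}$. For words $u$ on $I_i$ and $v$ on $J_i$, define a distribution $B_i(\cdot\mid u,v)$ on the words on $I_{i-1}$. It is the equal mixture of the uniform law on the output list and the uniform law on all words. If the list is empty, use only the latter. By Lemma 8 and the Cauchy–Schwarz inequality, for large $L$,
$$\mathbb E\big[-\log B_i(w_{I_{i-1}}\mid w_{I_i},w_{J_i})\big]\le\log2+2K\eta L+\sqrt\eta\,\|X(I_{i-1})\|_2\log10\le CK\sqrt\eta\,L.\tag{9}$$

*Forward step.* Let $F_i$ be the foot of the perpendicular from $P_{i-1}$ to the line $OP_i$. It lies beyond $P_i$, and $|P_{i-1}F_i|\le|J_i|$. Given a word $w$ on $I_{i-1}$, try every word on $P_{i-1}F_i$ and apply Lemma 8 to the right triangle with base $OF_i$. Restrict the listed words to $I_i$, and pair each with every word on $J_i$. Call the resulting list $\mathcal F_i(w)$.

With probability at least $1-\eta$, the list $\mathcal F_i(w_{I_{i-1}})$ contains $(w_{I_i},w_{J_i})$. On the event in Lemma 1(c), each $\mathcal F_i(w)$ has size at most $\exp(CK(\eta+1/N)L)$. Each call to Lemma 8 takes time at most $\exp(CK(\eta+N^{-1/2})L)$.

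### 4.2 Sampling the words

Take the distributions $q$ of Lemma 3 with parameter $\eta$. A *sample* is a sequence $y=(u_0;u_1,v_1;\dots;u_N,v_N)$, generated as follows.

1. Draw $u_0$ from $q_{I_0}$.
2. For $i=1,\dots,N$, draw $(u_i,v_i)$ from $\mathcal F_i(u_{i-1})$ with probability proportional to
$$q_{I_i}(u_i)\,q_{J_i}(v_i)\,B_i(u_{i-1}\mid u_i,v_i).$$
If the list is empty, discard the sample.

Let $\mathsf Q$ be the law obtained, given $\omega$, when step 2 ranges over all pairs of words. Restricting to a list only decreases the normalizing sum. So every sequence whose pairs lie in their forward lists is sampled with probability at least $\mathsf Q(y)$.

Let $y_\sigma$ be the sequence of words of $\sigma$, and let $\mu$ be its law given $\omega$. Put $\mathcal K(\omega)=\mathrm{KL}(\mu\|\mathsf Q)$.

**Lemma 9.** For large $L$,
$$\mathbb E\mathcal K\le\Big(\frac{4s}K+CNK\sqrt\eta\Big)L.$$

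**Proof.** The normalizing sum in step $i$ of $\mathsf Q$ is
$$Z_i(w)=\sum_{u,v}q_{I_i}(u)\,q_{J_i}(v)\,B_i(w\mid u,v).$$
This is a probability distribution in $w$, determined by $\omega$. Gibbs' inequality and Lemma 3 give
$$\mathbb E\log Z_i(w_{I_{i-1}})\le-H(w_{I_{i-1}}\mid\omega)\le-s|I_{i-1}|.$$
With Lemma 3 and (9), step $i$ therefore contributes at most
$$s\big(|I_i|+|J_i|-|I_{i-1}|\big)+CK\sqrt\eta\,L$$
to $\mathbb E[-\log\mathsf Q(y_\sigma)]$. The initial draw contributes at most $(s+\eta)|I_0|+O(1)$. The sum telescopes to
$$\mathbb E[-\log\mathsf Q(y_\sigma)]\le s\Big(|I_N|+\sum_i|J_i|\Big)+CNK\sqrt\eta\,L.$$
To obtain $\mathbb E\mathcal K$ we subtract $H(y_\sigma\mid\omega)$, which is at least $H(w_{I_0}\mid\omega)\ge s|I_0|$. Now apply (8). ∎

A sample $y$ supplies words on all three sides of each $T_i$. We turn it into a tour as follows.

1. By Lemma 4, list at most $e^{\eta L}$ types for each $T_i$.
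2. For each type, use Lemma 5 to find a linkage with the least length inside $\Lambda$.
3. Try all choices of one linkage per triangle. Whenever their union is a linkage in $T$, form a tour of $\Pi\cap\Lambda$ by (4).

Let $\operatorname{cost}(y)$ be the shortest length found, or $\infty$ if there is none. With probability $1-o(1)$, drawing and assembling any one sample takes time at most
$$\exp\big(CK(N\eta+N^{-1/2})L\big).\tag{10}$$

Let $\mathcal E$ be the event that the pairs of $y_\sigma$ lie in their forward lists and its type lists contain the types of $\sigma$. Then $\mathbb P(\mathcal E^c)\le N\eta+o(1)$. On $\mathcal E$, Lemma 6 and (4) give
$$\operatorname{cost}(y_\sigma)\le|\sigma\cap\Lambda|+8L.\tag{11}$$

### 4.3 Selection of parameters and result

**Proof of Theorem 3.** Choose $K$ large, then $N$ large, then $\eta$ small, so that:

- the bound in Lemma 9 is at most $\delta^3L/100$;
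- $4N\eta\le\delta^2/10$;
- the time in (10) is at most $e^{\delta L/10}$.

Draw $\lceil e^{\delta L/10}\rceil$ independent samples and assemble each of them. As a fallback, run the algorithm of [15] with accuracy $C/(\delta L)$, which takes expected time $2^{\delta L/2}L^{O(1)}$. Return the shortest tour found.

Put $U=|\sigma\cap\Lambda|+8L-TSP(\Lambda)$. By (4), $U\ge0$. By (1) and Lemma 2, $\mathbb EU\le CL$. Let $\mathcal A(\omega)$ be the set of sequences $y$ whose pairs lie in their forward lists and which satisfy
$$\operatorname{cost}(y)\le TSP(\Lambda)+4\,\mathbb E[U\mid\omega].$$
By (11) and Markov's inequality, $\mu(\mathcal A)\ge3/4-\mathbb P(\mathcal E^c\mid\omega)$.

Call $\omega$ *favorable* if $\mathbb P(\mathcal E^c\mid\omega)\le1/4$ and $\mathcal K(\omega)\le\delta L/40$. By Markov's inequality, $\omega$ is unfavorable with probability at most $\delta^2/2+o(1)$. For favorable $\omega$ we have $\mu(\mathcal A)\ge1/2$, and (3) gives
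$$\mathsf Q(\mathcal A)\ge\tfrac14e^{-\delta L/20}.$$
Some sample then lies in $\mathcal A$ with probability $1-o(1)$. Thus, for large $L$, the search fails with probability at most $\delta^2$.

On failure, the fallback exceeds the optimum by at most $C\cdot TSP(\Lambda)/(\delta L)$. A strip tour shows that $\|TSP(\Lambda)\|_2\le CL^2$. By Cauchy–Schwarz, the expected excess over the optimum is at most
$$4\,\mathbb EU+\frac C{\delta L}\cdot\delta\cdot\|TSP(\Lambda)\|_2\le CL.$$
Since $\mathbb E\,TSP(\Lambda)\le\beta_2L^2+8L$, this is the required length bound.

It remains to remove the need to know the parameters. They consist of $K$, $N$, $\eta$, the table of Lemma 3, and the parameters of Lemmas 4 and 8. Together they form a finite string that depends on $\delta$ but not on $L$. The algorithm tries every string of at most $\log_2L$ bits, halts each run after $2^{\delta L/2}$ steps, and keeps only valid tours. For large $L$ the right string is among those tried, and it finishes in time with probability $1-o(1)$. The other runs can only shorten the output. The total expected time is $O(2^{\delta L})$. ∎

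**Proof of Theorem 2.** Draw $M$ from the Poisson distribution with mean $n$. If $M\ge n$, add $M-n$ fresh uniform points, solve that instance, and shortcut the added points. If $M<n$, solve the first $M$ points and insert each remaining point beside its nearest neighbor among them.

An insertion costs $O((M+1)^{-1/2})$ in expectation, and $\mathbb E|M-n|\le\sqrt n$. So the insertions add at most $C$ to the expected length. With bucketing they take expected time $O(n)$. The same coupling and (1) give
$$\mathbb E\,TSP(X_1,\dots,X_n)\ge\beta_2\sqrt n-C.\tag{12}$$
Part (a) follows from (12) and Theorem 3 with $L=\sqrt n$, after rescaling.

For (b), let $C'$ be a large absolute constant and suppose $n\ge(C'/\varepsilon)^2$. Rescale the Poisson instance to unit density and cut it into $j^2$ equal squares, where $j=\lfloor\varepsilon\sqrt n/C'\rfloor$. Their side $L$ lies in $[C'/\varepsilon,2C'/\varepsilon]$. Apply Theorem 3 to each square with $\delta/(2C')$ in place of $\delta$. Join the tours in serpentine order, at cost $CL$ per square.

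The expected time is $O(2^{\delta/\varepsilon}n)$. For $\varepsilon\le\varepsilon_0(\delta)$, the expected length in the original scale is at most $\beta_2\sqrt n\,(1+C/L)$. By (12), this is within a factor $1+\varepsilon$ of the expected optimum when $C'$ is large enough. ∎

## 5 Conclusion and future work

For uniform points in the plane, Theorem 2 reaches the accuracy of exact cell-by-cell optimization, up to a constant factor, with an arbitrarily small constant in the exponent. Three questions remain open here.

The first is a rate. The proof uses limits of unknown speed: the entropy $s$, the gain $\gamma$ and the tail $\kappa(r)$. Quantitative estimates for the infinite tour could make the algorithm effective.

The second is whether an exactly optimal tour can be found in time $2^{\delta\sqrt n}$. Our sampler imitates an infinite tour and ignores the boundary of the square, which is why an additive constant remains.

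The third is dimension $d\ge3$. A flat cone with base width $KL$ and height $L$ has excess surface area of order $K^{d-3}L^{d-1}$. This is small compared with $L^{d-1}$ only when $d=2$, so the analogue of (8) fails.

## References

[1] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 1990.

[2] D. Aldous and J. M. Steele. The objective method: probabilistic combinatorial optimization and local weak convergence. In *Probability on Discrete Structures*, Springer, 2004.

[3] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

[4] J. Beardwood, J. H. Halton and J. M. Hammersley. The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55, 1959.

[5] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

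[6] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak and S. Kolay. An ETH-tight exact algorithm for Euclidean TSP. arXiv:1807.06933.

[7] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[8] Z. Dong and J. Cao. New bounds for the Euclidean TSP constant. arXiv:2610.02809.

[9] F. Dorn, E. Penninkx, H. L. Bodlaender and F. V. Fomin. Efficient exact algorithms on planar graphs: exploiting sphere cut decompositions. *Algorithmica* 58, 2010.

[10] A. Frieze and W. Pegden. Separating subadditive Euclidean functionals. arXiv:1501.01944.

[11] J. Gaudio and C. K. Guan. An improved upper bound for the Euclidean TSP constant using band crossovers. arXiv:2602.11250.

[12] H. H. Hoos and T. Stützle. On the empirical scaling of run-time for finding optimal solutions to the travelling salesman problem. *European J. Oper. Res.* 238, 2014.

[13] S. Hougardy and R. T. Schroeder. Edge elimination in TSP instances. *Proc. WG*, 2014.

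[14] R. M. Karp. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Math. Oper. Res.* 2, 1977.

[15] S. Kisfaludi-Bak, J. Nederlof and K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. arXiv:2011.03778.

[16] L. A. Levin. Universal sequential search problems. *Problems Inform. Transmission* 9, 1973.

[17] J. Milnor. On the entropy geometry of cellular automata. *Complex Systems* 2, 1988.

[18] J. S. B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. *SIAM J. Comput.* 28, 1999.

[19] T. Mömke and H. Zhou. A linear time Gap-ETH-tight approximation scheme for Euclidean TSP. arXiv:2411.02585.

[20] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[21] W. T. Rhee. Boundary effects in the traveling salesperson problem. *Oper. Res. Lett.* 16, 1994.

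[22] S. Steinerberger. New bounds for the traveling salesman constant. *Adv. Appl. Probab.* 47, 2015.

[23] J. Yu and J. G. Carlsson. A new upper bound of the Euclidean TSP constant. Manuscript.

[24] A subexponential-time algorithm for the traveling salesperson problem. arXiv:2612.27184.

[25] A randomized subexponential algorithm for TSP with arbitrary real weights. arXiv:2612.29550.

## 6 Appendix

### 6.1 The candidate graph (Lemma 1)

Fix eleven cells of some order $k_0$ in the unit square, such that no line meets the closures of three of them. By compactness there is $\theta>0$ such that
$$|u-z|+|z-v|-|u-v|\ge\theta$$
whenever $u,z,v$ lie in three different chosen cells. Call a grid square $Q$ *good* if each of its eleven chosen cells contains exactly one point, and the $7\times7$ block centered at $Q$ contains no other point. This event has positive probability.

Fix $\ell>4$ with $9/(\ell-4)<\theta$. For $p,q\in\Pi$, consider the segment joining the centers of their grid squares. Put $pq\in G$ unless this segment meets a good square at distance at least $\ell$ from both centers. Part (a) is immediate.

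For (b), orient an optimal tour and let $Q$ be a good square in its region. Suppose two points $z,z'\in Q$ have outgoing edges $zv,z'v'$ of length at least $3$, whose directions differ by at most $60^\circ$. Then
$$|v-v'|\le\max(|z-v|,|z'-v'|)+\sqrt2.$$
Replacing these edges by $zz'$ and $vv'$ gives a tour that is shorter by at least $3-2\sqrt2>0$, a contradiction. So at most five points of $Q$ have an outgoing edge of length at least $3$, and likewise for incoming edges.

Some $z\in Q$ therefore has both tour neighbors in $Q$, and removing it saves at least $\theta$. If the tour had an edge $pq$ excluded by $Q$, then $z$ would be within distance $3$ of a point of $pq$ at distance at least $\ell-4$ from both ends. Inserting $z$ into $pq$ would cost at most $9/(\ell-4)<\theta$, again a contradiction. A square that excludes a pair of points of the region lies in the region, so (b) follows.

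For (c), disjoint blocks are independent. A pair at distance $t$ is thus an edge with probability at most $Ce^{-t/C}$. By the Mecke formula, the longest edge meeting a bounded set $A$ has an exponential tail. Now $X(A)$ is at most the square of the number of points within that distance of $A$, so all its moments are finite.

With probability $1-o(1)$, edges near the given disc have length at most $\log^2L$, and grid squares near it contain at most $\log L$ points. For a grid square $Q$, count the edges of length at most $\log^2L$ that meet it, and truncate the count at $\log^{11}L$. On the preceding event this count equals $X(Q)$. Given the grid, these variables have means at most $C$ and are independent at distances greater than $3\log^2L$.

The squares meeting a segment $I$ lie in one of polynomially many fixed families of at most $C|I|$ squares. Split each family into $O(\log^4L)$ independent classes and apply Hoeffding's inequality. A union bound completes the proof. ∎

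### 6.2 The infinite tour (Lemma 2)

Choose $\Lambda_n$ uniformly among the $n\times n$ blocks of grid squares containing the origin. Let $\sigma_n\subset G$ be the optimal tour of $\Pi\cap\Lambda_n$. The law of $(\omega,\sigma_n)$ is invariant under rotations about the origin, and a fixed translation changes it by $O(1/n)$ in total variation. The origin is uniform in $\Lambda_n$, so
$$\mathbb E|\sigma_n\cap D|\le\operatorname{area}(D)\,\frac{\mathbb E\,TSP([0,n]^2)}{n^2}\longrightarrow\beta_2\operatorname{area}(D).$$

Enumerate the edges of $G$ measurably in terms of $\omega$, and regard $\sigma_n$ as a point of the compact space $\{0,1\}^{\mathbb N}$. Along a subsequence, $(\omega,\sigma_n)$ converges in law to a pair $(\omega,\sigma)$. The first marginal is fixed, so convergence also holds for bounded test functions that are measurable in $\omega$ and continuous in $\sigma$. This includes events involving finitely many edges selected by $\omega$.

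Invariance, the degree condition and the absence of crossings therefore pass to the limit. A given cycle of $G$ lies in $\sigma_n$ only if it contains every point of $\Lambda_n$, which fails for large $n$. So $\sigma$ has no cycle. The length bound follows by truncation and monotone convergence. ∎

### 6.3 The dynamic program (Lemma 5)

Sweep a line across $D$, perpendicular to the long side of the enclosing rectangle. By Lemma 1(c), with probability $1-o(1)$ it always meets at most $Ch$ edges of $G$ inside $D$, and there are at most $CW$ possible terminals.

A partial solution behind the line consists of disjoint paths. For each edge on the line, record one of five states: unused; joined to a later edge on the line; joined to an earlier one; joined to the open side; joined to a terminal. Also record the set of terminals that are joined to the line. Since paths do not cross, this information determines all the connections. Partial solutions with the same record have the same completions, so we keep only one of least weight.

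The record changes only when the line passes a point of $\Pi$, a crossing of two edges, or a crossing of an edge with $\partial D$. There are polynomially many such events, and simultaneous ones are processed in turn. At each event we try the possible local continuations. We reject wrong degrees, crossings, cycles, violations of the forced and forbidden edges, and terminals or completed paths that disagree with the type.

By (2) with $\rho=\min(1,\sqrt{h/W})$, the number of records is at most
$$5^{Ch}\sum_{j\le Ch}\binom{CW}{j}\le\exp\big(C\sqrt{hW}\big).$$
For large $W$, the polynomial factors are absorbed in this bound. ∎
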